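\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\Po}{\mathbf{P}}

\begin{document}

\begin{abstract}
We ask how large a controller must be if it is to make an unobservable nonlinear plant bisimilar to a specification, with the exchanged signals preserved. We fix one polynomial plant of dimension $11$ and attach to each system of $m$ quadratic equations in $n$ unknowns a polynomial specification that the plant simulates. A finite-dimensional controller exists iff the equations have a solution in nonnegative integers, and its least dimension is, up to an additive $O(n+m)$, the least sum of the entries of such a solution. The upper bound is attained by polynomial dynamic feedback. The lower bound holds for all smooth dynamic feedback, and for general smooth interconnections when the bisimulation relation has local smooth selections. Hence existence of a controller is undecidable and its dimension has no computable bound, already for a one-parameter family of specifications of fixed dimension and degree.
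\end{abstract}

\title[The dimension of bisimulation controllers]{No computable bound on the dimension of bisimulation controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
A controller $C$ enforces a specification $S$ on a plant $P$, up to bisimulation, when the closed loop $C\parallel P$ and $S$ can match each other's evolutions. Using the open maps of~\cite{JNW96}, Tabuada~\cite{Tab07} treated this synthesis problem for many classes of systems at once. His theorem assumes that the plant is \emph{faithful}, a property that he derives from determinism for transition systems and from observability for control systems. It concludes that a controller exists iff $P$ simulates $S$, and that $S$ is then itself a controller. In particular, a controller need be no larger than the specification.

In two classes of systems faithfulness is known to be dispensable. For finite transition systems, Zhou, Kumar and Jiang~\cite{ZKJ06} proved a small model theorem: if there is a controller, there is one whose states are sets of pairs of plant and specification states. See~\cite{Tak19} and~\cite{WZG26} for later algorithms and extensions. This exponential cost is attributed in~\cite[Section~7.1]{Tab07} to the loss of faithfulness. For linear systems, Vinjamoor and van der Schaft~\cite{VS11} gave necessary and sufficient conditions, with a canonical controller assembled from the plant and the specification. In both classes the size of the data bounds the size of the controller. Since~\cite{Tab07} handles discrete and nonlinear systems by a single argument, one may hope for a similar extension of its nonlinear half.

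\begin{problem}\label{Prob}
Let $P$ and $S$ be nonlinear control systems such that $P$ simulates $S$. Without assuming faithfulness, can we decide whether a controller exists? Can we bound the dimension that it needs?
\end{problem}

We answer both questions in the negative, for polynomial systems on Euclidean spaces and for a single plant. The state of this plant is a rational function of its output outside one hyperplane. Theorem~\ref{Main} attaches a specification to any system of quadratic equations and identifies the least dimension of a controller, up to an additive term linear in the number of equations and unknowns, with the size of the least solution in nonnegative integers. The lower bound covers every smooth dynamic feedback. It also covers the more general pullback interconnections of~\cite{Tab07}, under a regularity condition on the relation that is implied by the definition of bisimulation used there. Undecidability, and the absence of a computable bound on the dimension, follow in Corollary~\ref{Undec}. If one coordinate of the plant is confined to an interval, these conclusions hold for specifications that all admit infinite-dimensional controllers. We know of no earlier undecidability result for this synthesis problem for nonlinear systems, nor of an earlier proof that its small model property fails.

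The difficulty in the construction is that bisimilarity is two-sided. Every state of $S$ must be realized by the closed loop, so a solution of the equations cannot be written in the state of $S$. We place it in the controller. A controller that cannot see the plant state must hold a \emph{function} from plant states to specification states. The specification will force some components of this function to be affine, with slopes $\nu_i$ that solve the equations, while leaving its value at any one point arbitrary. It will also force the controller to store positive combinations of the functions $\rho\mapsto(1+\rho\tanh\tau)^{\nu_i}$, for $\tau=1,2,\dots$. These fit in finitely many dimensions only when $\nu_i$ is a nonnegative integer.

Several ingredients are borrowed. Reading a controller state as a relation between plant and specification states is the idea behind~\cite{ZKJ06,WZG26}. The affine form is forced by Pexider's functional equation~\cite{Acz66}. Checking quadratic equations on a hidden linear function, with masked answers, is modeled on probabilistically checkable proofs and their zero-knowledge versions~\cite{ALM98,KPT97}. First order operators that preserve a space of polynomials only for integer values of a parameter are familiar from the representations of $\mathfrak{sl}_2$~\cite{Tur88}. Diophantine equations have been used for other undecidability results in control, for instance in~\cite{BP20}; see also the survey~\cite{BT00}. Finally, the nonexistence of finite-dimensional filters~\cite{HMS83} is an earlier case in which hidden state forces infinite-dimensional memory.

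\section{Notation}
We write $\N=\{0,1,2,\dots\}$. Smooth means $C^\infty$, and manifolds are finite-dimensional, Hausdorff and second countable. Numbered statements of~\cite{Tab07} refer to its arXiv version. We put
$$H=\{x\in\R^4\mid x_1+x_2+x_3+x_4=0\},\qquad H_k=\{x\in H\mid x_k=0\}\quad(1\le k\le4),$$
and use $x_1,x_2,x_3$ as coordinates on $H$. With $e_k$ the standard basis of $\R^4$, let $d_k=e_k-e_{k+1}$, indices being taken modulo $4$. Thus $d_k\in H$ has $k$-th entry $1$, and $d_1\in H_4$. It is convenient to set $H_5=H_4$ and $d_5=d_4$.

A \emph{quadratic system} $E$ consists of $m\ge1$ equations with real coefficients in $n\ge1$ unknowns:
$$E_l(\nu)=\sum_{i,j=0}^n\theta^l_{ij}\nu_i\nu_j=0,\qquad 1\le l\le m,$$
where $\nu_0=1$. We let $\ell(E)$ be the least value of $\nu_1+\dots+\nu_n$ over the solutions $\nu\in\N^n$, and $\ell(E)=\infty$ if there are none.

\section{Composition and bisimulation}
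\subsection{General theory}
A \emph{system} is a smooth control system $F:M\times U\to TM$ together with a smooth map $h:M\times U\to W$ into a fixed Euclidean space. In the language of~\cite{Tab07}, $h$ is a morphism into the mediator $A$ that has one state and input space $W$. The dimension of the system is $\dim M$. A \emph{trajectory} is a smooth curve in $M\times U$, defined on an interval $[0,T]$, that solves the differential equation given by $F$. Its image under $h$ is its \emph{signal}.

\begin{definition}
The composition $C\parallel P$ of two systems has state space $M_C\times M_P$. Its trajectories are the pairs formed by a trajectory of $C$ and a trajectory of $P$ with the same signal, and this common signal is the signal of the pair.
\end{definition}

\begin{definition}\label{Bisim}
A relation $R\subseteq(M_C\times M_P)\times M_S$ is a \emph{bisimulation} if the following holds for every pair of related states. Each trajectory starting at either state is matched by a trajectory starting at the other, defined on the same interval and with the same signal, such that the two states are related at all times.

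The relation is \emph{regular} if each point of its domain $\operatorname{dom}R\subseteq M_C\times M_P$ has a neighborhood $\mathcal O$ in $M_C\times M_P$ and a smooth map $f:\mathcal O\to M_S$ with $(e,f(e))\in R$ for all $e\in\mathcal O\cap\operatorname{dom}R$.
\end{definition}

This is the trajectory-based notion of~\cite[Definition~4.4]{Tab07}, which comes from~\cite{HTP05}. Equality of the signals expresses the commutativity over $A$ required in~\cite[Definition~6.1]{Tab07}.

\subsection{Examples}
\subsubsection{Pullbacks}
In~\cite[Section~5]{Tab07} the closed loop is obtained by restricting the product of $C$ and $P$ to the states and inputs on which the two maps to $A$ agree. Its state space is then a submanifold of $M_C\times M_P$, and $R$ is required to be a submanifold whose two projections are surjective submersions. Such a relation is regular: compose a local retraction onto the closed-loop state space with a local section of the first projection, and then with the second projection.

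\subsubsection{Dynamic feedback}
Suppose that the plant has a control input $z$, some free inputs, and the signal $(z,\phi_P(x_P))$. A \emph{feedback controller} is a system
$$\dot c=F_C(c,o,\omega)\quad\text{with signal}\quad(\phi_C(c),o),$$
where $o$ is the measurement and $\omega$ is a free input. Composition imposes $z=\phi_C(c)$ and $o=\phi_P(x_P)$, so the closed loop is an ordinary control system. This is the interconnection of~\cite[Definition~5.5]{Tab07}.

To make the lower bound as strong as possible we ask little of a controller.

\begin{definition}\label{Enforce}
A system $C$ \emph{enforces} $S$ on $P$ if there is a nonempty bisimulation $R$ between $C\parallel P$ and $S$, and either $R$ is regular or $C$ is a feedback controller.
\end{definition}

No surjectivity is required, so the controller and the plant may be initialized in any convenient way. The controllers that we construct will meet all the requirements of~\cite{Tab07}.

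\section{The plant and the specifications}
\subsection{The plant}
Let $J$ be either $\R$ or $(-1,1)$, and let $\Xi=H\times J$. The choice matters only in Section~\ref{Infinite}. The state of $P$ is $(a,q,\xi)$, with $a\in\R^6$, $q\in\R$ and $\xi=(x,\rho)\in\Xi$, so that $\dim P=11$. The free inputs are $u\in\R^6$, $u_0\in\R$ and $(v^k,r^k)\in H_k\times\R$ for $1\le k\le4$. The dynamics are
\begin{equation}\label{Plant}
\dot a=u,\qquad \dot q=u_0,\qquad \dot x=\sum_{k=1}^5a_kv^k,\qquad \dot\rho=\sum_{k=1}^5a_kr^k,
\end{equation}
where $v^5=\rho d_1$ and $r^5=1-\rho^2$ are abbreviations and not inputs. There is one scalar control input $z$, and the signal is
\begin{equation}\label{Signal}
(z,\;a,\;q,\;q\xi).
\end{equation}
The control input enters only through the signal, which the specification will constrain. (One could equally take $\dot q=u_0+z$, since $u_0$ absorbs the change.) We call $a_1,\dots,a_6$ the \emph{gates}. The output determines the state whenever $q\ne0$. While $q=0$, the variable $\xi$ can move unseen, so $P$ is neither observable nor faithful.

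\subsection{The specifications}
Fix a quadratic system $E$. For $y=(y_0,\dots,y_n)\in H^{n+1}$ put
$$Q_l(y)=\sum_{i,j=0}^n\theta^l_{ij}\,y_{i1}y_{j2},$$
and let $dQ_l(y)[w]$ be the derivative of $Q_l$ at $y$ in the direction $w$.

The specification $S_E$ contains the states, free inputs and equations~\eqref{Plant} of the plant. Its further states are $y_i\in H$ and $b_i\in\R$ for $1\le i\le n$, $p_l\in H$ for $1\le l\le m$, and $z\in\R$. We list the coordinates of the $y_i$, $p_l$ and $b_i$ as a vector $\eta\in\R^N$, where $N=4n+3m$. The further inputs are $w_i^k,s_l^k\in H_k$ for $1\le k\le5$, $h_i^k\in\R$ for $1\le k\le4$, and $g\in\R$. With the conventions $y_0=x$ and $w_0^k=v^k$, the further equations are
\begin{align}
\dot y_i&=\sum_{k=1}^5a_kw_i^k,\label{Sy}\\
\dot p_l&=\sum_{k=1}^5a_k\big(s_l^k-dQ_l(y)[w^k]\,d_k\big),\label{Sp}\\
\dot b_i&=\sum_{k=1}^4a_kh_i^k-a_5\,b_i\,w^5_{i1}+a_6,\label{Sb}\\
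\dot z&=\sum_{j=1}^Nq^j\eta_j+\Pi(q)\,g,\qquad \Pi(q)=\prod_{j=1}^N(q-j).\label{Sz}
\end{align}
The signal is again~\eqref{Signal}. Thus $S_E$ is a polynomial system of dimension $4n+3m+12$, and its coefficients are affine functions, over $\mathbb Z$, of the $\theta^l_{ij}$.

Given a solution of~\eqref{Plant} and any inputs, equations~\eqref{Sy}--\eqref{Sz} can be solved in this order on the same interval, since each is an integration or a linear equation. The gates were designed to have the following effects, all read off directly from the equations.

\begin{proposition}\label{Conserved}
Consider a trajectory of $S_E$ on which all gates other than $a_k$ vanish.
\begin{enumerate}
\item If $k\le4$, then $x_k$, $y_{ik}$ and $p_{lk}+Q_l(y)$ are constant.
\item If $k=5$, then $x_4$, $y_{i4}$ and $b_ie^{y_{i1}}$ are constant.
\item If $k=6$, then $\xi$, $y_i$ and $p_l$ are constant, and $\dot b_i=a_6$.
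\end{enumerate}
\end{proposition}

\section{Existence and dimension of controllers}
\subsection{General theory}
Our main result is the following.

\begin{theorem}\label{Main}
Let $E$ be a quadratic system of $m$ equations in $n$ unknowns.
\begin{enumerate}
\item The plant $P$ simulates $S_E$: the projection onto $(a,q,\xi)$ is a morphism $S_E\to P$ that preserves signals.
\item Every smooth finite-dimensional system that enforces $S_E$ on $P$, in the sense of Definition~\ref{Enforce}, has dimension at least $\ell(E)+n$. In particular, there is none if $\ell(E)=\infty$.
\item If $\ell(E)<\infty$, there is a polynomial feedback controller $C$ of dimension $\ell(E)+4n+4m+1$ that enforces $S_E$ on $P$. Moreover, there is a signal-preserving $\Po$-open morphism $C\parallel P\to S_E$ whose state map is a surjective submersion, and the graph of this map is a bisimulation.
\end{enumerate}
\end{theorem}

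Here $\Po$-open has the meaning of~\cite[Definition~4.1]{Tab07}: a lift of a trajectory over an open subinterval extends to a lift of the whole trajectory.

Part (1) is immediate, the state $z$ of $S_E$ being sent to the control input of $P$. It shows that the criterion of~\cite[Theorem~6.3]{Tab07} is met for every $E$, by the identity of $S_E$ and the projection. Parts (2) and (3) are proved in the next two subsections.

\subsection{The lower bound}
Let $C$ enforce $S_E$ through the relation $R$. Denote by $[\xi]$ the plant state $(0,0,\xi)$, and put
$$\Delta=\{(c,\xi)\in M_C\times\Xi\mid (c,[\xi])\in\operatorname{dom}R\}.$$
We first show that a controller state determines a function of the hidden plant state.

\begin{proposition}\label{Readout}
For $(c,\xi)\in\Delta$ there is a unique vector $\eta(c,\xi)$ such that every state of $S_E$ related to $(c,[\xi])$ has $a=0$, $q=0$, the same $\xi$, and $\eta=\eta(c,\xi)$. Near each point of $\Delta$, the map $(c,\xi)\mapsto\eta(c,\xi)$ is the restriction to $\Delta$ of a smooth map on an open subset of $M_C\times\Xi$.
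\end{proposition}

\begin{proof}
Let $(a,q,\xi',\eta,z)$ be a related state. Matching any short trajectory from it and comparing signals at time $0$ gives $a=0$ and $q=0$. Now take the trajectory from this state on $[0,N]$ with $u_0=1$ and all other inputs zero, and let $\Gamma$ be a closed-loop trajectory that matches it. Along both we have $a\equiv0$ and $q(t)=t$. Hence $\xi$, $\xi'$ and $\eta$ stay constant, and equality of the signals gives $\xi'=\xi$.

On any trajectory of $S_E$ with $a\equiv0$ and $q(t)=t$, whatever the input $g$, equation~\eqref{Sz} gives
\begin{equation}\label{Vand}
\dot z(t)=\sum_{j=1}^Nt^j\eta_j\qquad\text{for }t=1,\dots,N.
\end{equation}
This Vandermonde system determines $\eta$ from the signal. Every state related to $(c,[\xi])$ must match $\Gamma$, so all of them have the same $\eta$.

If $R$ is regular, the last assertion follows from Definition~\ref{Bisim}. Suppose instead that $C$ is a feedback controller, and let $\omega(t)$ be its free input along $\Gamma$. For $(c',\xi')$ near $(c,\xi)$, the equation
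$$\dot{\mathbf c}=F_C\big(\mathbf c,(0,t,t\xi'),\omega(t)\big),\qquad\mathbf c(0)=c',$$
has a solution on $[0,N]$, which depends smoothly on $(t,c',\xi')$. Paired with the plant states $(0,t,\xi')$, it is a closed-loop trajectory with $z(t)=\phi_C(\mathbf c(t))$. If $(c',\xi')\in\Delta$, this trajectory is matched by $S_E$. So $\eta(c',\xi')$ is the solution of~\eqref{Vand} for this $z$, and that solution is smooth in $(c',\xi')$.
\end{proof}

We write $y_i(c,\xi)$, $p_l(c,\xi)$ and $b_i(c,\xi)$ for the components of $\eta(c,\xi)$. A \emph{move} of $P$ or of $S_E$ is a trajectory on $[0,1]$ with $q\equiv0$ and $a(0)=a(1)=0$. The controller cannot distinguish two moves of the plant with the same gate function $a(\cdot)$. This has the following consequence.

\begin{proposition}\label{Move}
Let $(c,\xi)\in\Delta$. Consider a move of $S_E$ with gate function $a(\cdot)$ that starts at a state related to $(c,[\xi])$ and ends with the values $(\xi^+,\eta^+)$. There is a state $c^+\in M_C$ with these properties.
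\begin{enumerate}
\item $(c^+,\xi^+)\in\Delta$ and $\eta(c^+,\xi^+)=\eta^+$.
\item If $(c,\xi')\in\Delta$ and some move of $P$ with gate function $a(\cdot)$ leads from $\xi'$ to $\xi''$, then $(c^+,\xi'')\in\Delta$, and some move of $S_E$ with gate function $a(\cdot)$ leads from $(\xi',\eta(c,\xi'))$ to $(\xi'',\eta(c^+,\xi''))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Match the given move by a closed-loop trajectory, and let $c^+$ be the final state of its controller component. Proposition~\ref{Readout} gives (1). The controller component has a signal of the form $(z(t),a(t),0,0)$. The plant move in (2), supplied with the control input $z(t)$, has the same signal. The two therefore form a closed-loop trajectory from $(c,[\xi'])$ to $(c^+,[\xi''])$. Matching it in $S_E$ and applying Proposition~\ref{Readout} at both ends gives (2).
\end{proof}

Fix a smooth $\psi:[0,1]\to[0,\infty)$ that vanishes at both endpoints and has integral $1$. To \emph{open} some gates will mean to make a move in which these gates equal $\psi$ and the others vanish. Put
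$$D=H\times(-1,1)\subseteq\Xi,\qquad K=\{c\in M_C\mid \{c\}\times D\subseteq\Delta\}.$$

\begin{proposition}\label{Affine}
The set $K$ is nonempty. For each $c\in K$ there are a solution $\nu=\nu(c)\in\R^n$ of $E$ and vectors $\alpha_i\in H$ such that
$$y_i(c,(x,\rho))=\nu_ix+\alpha_i\qquad\text{for all }(x,\rho)\in D.$$
\end{proposition}

\begin{proof}
Take any pair in $R$. Starting from its specification state, steer $a$ and $q$ linearly to $0$, with the other inputs zero. The gates are bounded independently of the time allowed for this, so the trajectory exists if that time is short. Matching it yields a point $(c,\xi)\in\Delta$. Now open gates $1$ and $2$, and apply Proposition~\ref{Move}. Since $H_1+H_2=H$, the plant can move with this gate function from $\xi$ to any point of $D$, along a segment. Hence $c^+\in K$.

Let $c\in K$, $\xi=(x,\rho)\in D$ and $k\le4$. Open gate $k$ at a state related to $(c,[\xi])$, and let $c^+$ be given by Proposition~\ref{Move}. With this gate function the plant can reach $\xi$ from every $\xi'=(x',\rho')\in D$ with $x'_k=x_k$. By Proposition~\ref{Conserved}, the quantities $y_{ik}$ and $p_{lk}+Q_l(y)$ have the same values at $(c,\xi')$ as at $(c^+,\xi)$. Consequently, as functions on $\{c\}\times D$, they depend only on $x_k$:
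$$y_{ik}=f_{ik}(x_k),\qquad p_{lk}+Q_l(y)=g_{lk}(x_k).$$
The functions $f_{ik}$ and $g_{lk}$ are smooth by Proposition~\ref{Readout}.

Since $y_i\in H$, we have $\sum_kf_{ik}(x_k)=0$ on $H$. Differentiating in the coordinates $x_1,x_2,x_3$ gives $f_{ik}'(x_k)=f_{i4}'(x_4)$ for $k\le3$. The pair $(x_k,x_4)$ ranges over $\R^2$, so all four derivatives equal one constant $\nu_i$. This proves that $y_i=\nu_ix+\alpha_i$.

Since $p_l\in H$, we then have
$$\sum_{k=1}^4g_{lk}(x_k)=4Q_l(y)=4E_l(\nu)\,x_1x_2+(\text{an affine function of }x).$$
Applying $\partial_1\partial_3$ gives $g_{l4}''=0$, and applying $\partial_1\partial_2$ gives $g_{l4}''=4E_l(\nu)$. Hence $E_l(\nu)=0$.
\end{proof}

It remains to see that the slopes are integers and that the controller pays for their size.

\begin{proof}[Proof of Theorem~\ref{Main}(2)]
The vector field $(\rho d_1,1-\rho^2)$ is complete on $D$, with flow
$$\Phi_\tau(x,\rho)=\Big(x+\log(\cosh\tau+\rho\sinh\tau)\,d_1,\ \frac{\sinh\tau+\rho\cosh\tau}{\cosh\tau+\rho\sinh\tau}\Big).$$
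Opening gate $5$ takes each $\xi\in D$ to $\Phi_1(\xi)$. For $c\in K$ and $\xi\in D$ define
$$G_i(c,\xi)=b_i(c,\xi)\exp\big(y_{i1}(c,\xi)\big).$$
Fix $c_0\in K$, and let $\nu=\nu(c_0)$ and $L=\dim M_C+1$. Let $\gamma_{i\tau}$, for $1\le i\le n$ and $1\le\tau\le L$, be arbitrary positive numbers. We construct $c_1,\dots,c_L\in K$, all with $\nu(c_\tau)=\nu$, such that for $|\rho|<1$
\begin{equation}\label{Step}
G_i\big(c_\tau,\Phi_\tau(0,\rho)\big)=G_i\big(c_{\tau-1},\Phi_{\tau-1}(0,\rho)\big)+\gamma_{i\tau}(1+\rho\tanh\tau)^{\nu_i}.
\end{equation}

Suppose that $c_{\tau-1}$ has been constructed. At a state of $S_E$ related to $(c_{\tau-1},[\Phi_{\tau-1}(0,0)])$, open gate $5$. Take for $w_i^5$ the constant multiple of $d_1$ that makes $y_{i1}$ end at $\log\gamma_{i\tau}$. Let $c'$ be the controller state given by Proposition~\ref{Move}. Since $\Phi_1(D)=D$, we have $c'\in K$. By Proposition~\ref{Conserved}, for all $\xi\in D$,
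$$y_{i4}(c',\Phi_1\xi)=y_{i4}(c_{\tau-1},\xi),\qquad G_i(c',\Phi_1\xi)=G_i(c_{\tau-1},\xi).$$
As $\Phi_1$ preserves $x_4$, the first identity shows that $\nu(c')=\nu$. By Proposition~\ref{Move}(1), $y_{i1}(c',\Phi_\tau(0,0))=\log\gamma_{i\tau}$. Proposition~\ref{Affine} and the formula for $\Phi_\tau$ now give
$$\exp y_{i1}\big(c',\Phi_\tau(0,\rho)\big)=\gamma_{i\tau}(1+\rho\tanh\tau)^{\nu_i}.$$
Next open gate $6$, and let $c_\tau$ be the state obtained from $c'$ by Proposition~\ref{Move}. Every $\xi$ stays in place, so $c_\tau\in K$. On $D$ we have $y_i(c_\tau,\cdot)=y_i(c',\cdot)$ and $b_i(c_\tau,\cdot)=b_i(c',\cdot)+1$. This proves $\nu(c_\tau)=\nu$ and~\eqref{Step}. Summing over $\tau$,
\begin{equation}\label{Sum}
G_i\big(c_L,\Phi_L(0,\rho)\big)=G_i\big(c_0,(0,\rho)\big)+\sum_{\tau=1}^L\gamma_{i\tau}(1+\rho\tanh\tau)^{\nu_i}.
\end{equation}

Put $L_i=\min(L,\nu_i+1)$ if $\nu_i\in\N$, and $L_i=L$ otherwise. The Taylor coefficient of order $k$ of $(1+\rho\tanh\tau)^{\nu_i}$ at $\rho=0$ is $\binom{\nu_i}{k}\tanh^k\tau$. The binomial coefficient is nonzero for $0\le k<L_i$, and the numbers $\tanh\tau$ are distinct. By Vandermonde's determinant, these $L$ functions span a space of dimension at least $L_i$. We can therefore choose points $\rho_{i1},\dots,\rho_{iL_i}\in(-1,1)$ for which the matrix $\big((1+\rho_{ij}\tanh\tau)^{\nu_i}\big)_{j,\tau}$ has rank $L_i$. Consider the map
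$$\Theta:K\to\R^{L_1+\dots+L_n},\qquad\Theta(c)=\big(G_i(c,\Phi_L(0,\rho_{ij}))\big)_{i,j}.$$
By~\eqref{Sum}, its image contains the image of an open orthant under a surjective affine map, and so has nonempty interior. By Proposition~\ref{Readout} and second countability, this image is covered by countably many smooth images of open subsets of $M_C$. Such images have measure zero when $\dim M_C<\sum_iL_i$. Hence $\sum_iL_i\le\dim M_C<L$.

In particular $L_i<L$ for each $i$, which forces $\nu_i\in\N$ and $L_i=\nu_i+1$. Since $\nu$ solves $E$, we obtain $\dim M_C\ge\sum_i(\nu_i+1)\ge\ell(E)+n$.
\end{proof}

\subsection{The controller}\label{Construction}
The preceding proof suggests what to store. We must also check that every choice left free by $S_E$ can be made by the controller, without knowledge of $\xi$.

\begin{proof}[Proof of Theorem~\ref{Main}(3)]
Let $\nu\in\N^n$ be a solution of $E$ with sum $\ell(E)$.

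\emph{The states.} The controller has state $(\kappa,z)$ and output $z$, where $\kappa=(\alpha,\sigma,\beta,B)$ consists of vectors $\alpha_i\in H$, numbers $\sigma_l\in\R$, vectors $\beta_l\in H$, and polynomials $B_i(\rho)$ of degree at most $\nu_i$. The dimension is
$$3n+m+3m+\sum_i(\nu_i+1)+1=\ell(E)+4n+4m+1.$$
Set $\alpha_0=0$, and define linear forms
$$\lambda_{l1}(\alpha)=\sum_{i,j}\theta^l_{ij}\nu_i\alpha_{j2},\qquad\lambda_{l2}(\alpha)=\sum_{i,j}\theta^l_{ij}\alpha_{i1}\nu_j,\qquad\lambda_{l3}=\lambda_{l4}=\lambda_{l5}=0.$$
Let $\Lambda(\kappa,\xi)\in\R^N$ be the vector $\eta$ with components
\begin{equation}\label{Lambda}
\begin{gathered}
y_i=\nu_ix+\alpha_i,\qquad b_i=B_i(\rho),\\
p_{lk}=\big(\sigma_l+4\lambda_{lk}(\alpha)\big)x_k-\lambda_{l1}(\alpha)x_1-\lambda_{l2}(\alpha)x_2+\beta_{lk}.
\end{gathered}
\end{equation}
Summing over $k=1,\dots,4$ shows that $p_l\in H$. Because $E_l(\nu)=0$, we have $Q_l(y)=\lambda_{l1}(\alpha)x_1+\lambda_{l2}(\alpha)x_2+Q_l(\alpha)$, and therefore
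\begin{equation}\label{Key}
p_{lk}+Q_l(y)=\big(\sigma_l+4\lambda_{lk}(\alpha)\big)x_k+\beta_{lk}+Q_l(\alpha).
\end{equation}

\emph{The dynamics.} The controller measures $(a,q,o)$, where $o=q\xi$ in closed loop. Its free inputs $\bar w_i^k,\bar s_l^k,\bar h_i^k,\bar g$ range over the same spaces as $w_i^k,s_l^k,h_i^k,g$, and we set $\bar w_0^k=0$. The operator
$$\mathcal D_iB=-(1-\rho^2)B'-\nu_i\rho B$$
sends $\rho^j$ to $(j-\nu_i)\rho^{j+1}-j\rho^{j-1}$, so it preserves the polynomials of degree at most $\nu_i$. Let $\chi(q)=1-\Pi(q)/\Pi(0)$. Then $\chi(q)/q$ is a polynomial, and $\chi=1$ at the zeros of $\Pi$. The controller is
\begin{align*}
\dot\alpha_i&=\sum_{k=1}^5a_k\bar w_i^k,\qquad\qquad
\dot\sigma_l=-4\sum_{k=1}^5a_k\lambda_{lk}(\bar w^k),\\
\dot\beta_l&=\sum_{k=1}^5a_k\big(\bar s_l^k-dQ_l(\alpha)[\bar w^k]\,d_k\big),\\
\dot B_i&=\sum_{k=1}^4a_k\bar h_i^k+a_5\big(\mathcal D_iB_i-\bar w^5_{i1}B_i\big)+a_6,\\
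\dot z&=\sum_{j=1}^Nq^j\Lambda_j\Big(\kappa,\frac{\chi(q)}{q}\,o\Big)+\Pi(q)\,\bar g.
\end{align*}
In the equation for $B_i$, scalars stand for constant polynomials. All right-hand sides are polynomial.

\emph{The morphism.} Define
$$\Psi(\kappa,z;a,q,\xi)=(a,q,\xi,\Lambda(\kappa,\xi),z).$$
This map preserves signals. If we fix $\sigma$ and the nonconstant coefficients of the $B_i$, it is a diffeomorphism onto $M_{S_E}$ in the remaining variables, because~\eqref{Lambda} can be solved successively for $\alpha$, $\beta$ and the $B_i(0)$. So $\Psi$ is a surjective submersion.

We claim that $\Psi$ carries closed-loop trajectories to trajectories of $S_E$ with the same plant inputs and with
\begin{equation}\label{Inputs}
\begin{aligned}
w_i^k&=\bar w_i^k+\nu_iv^k,&
s_l^k&=\bar s_l^k+\varphi_l^k(\alpha,\sigma,x,v^k,\bar w^k),\\
h_i^k&=\bar h_i^k+B_i'(\rho)r^k,\qquad&
g&=\bar g+\sum_{j=1}^Nq^j\,\frac{\Lambda_j(\kappa,\chi(q)\xi)-\Lambda_j(\kappa,\xi)}{\Pi(q)},
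\end{aligned}
\end{equation}
for certain polynomial maps $\varphi_l^k$ with values in $H_k$. The last quotient is a polynomial, since its numerator vanishes at the simple zeros of $\Pi$. Equations~\eqref{Sy} and~\eqref{Sz} are immediate. In the derivative of $b_i=B_i(\rho)$, the coefficient of $a_k$ is $h_i^k$ for $k\le4$, that of $a_6$ is $1$, and that of $a_5$ is
$$(\mathcal D_iB_i)(\rho)-\bar w_{i1}^5b_i+(1-\rho^2)B_i'(\rho)=-(\nu_i\rho+\bar w^5_{i1})b_i=-w^5_{i1}b_i.$$
This is~\eqref{Sb}.

For~\eqref{Sp}, let $X^k$ be the coefficient of $a_k$ in the closed-loop equations for $(x,\alpha,\sigma,\beta)$, so that $\dot p_l=\sum_{k=1}^5a_kX^kp_l$. Put $k'=\min(k,4)$. By construction $X^k$ annihilates $x_{k'}$, $\sigma_l+4\lambda_{lk'}(\alpha)$ and $\beta_{lk'}+Q_l(\alpha)$. By~\eqref{Key} it annihilates $p_{lk'}+Q_l(y)$. Since $X^kQ_l(y)=dQ_l(y)[w^k]$, the vector
$$s_l^k=X^kp_l+dQ_l(y)[w^k]\,d_k$$
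lies in $H_k$, and~\eqref{Sp} holds with this input. Finally, $\beta_l$ enters $p_l$ additively, so $s_l^k-\bar s_l^k$ depends only on the arguments listed in~\eqref{Inputs}. The claim follows.

\emph{Lifting.} Take a trajectory of $S_E$ on any interval, a time $t_0$ in that interval, and a closed-loop state that $\Psi$ maps to the state at $t_0$. Give the plant the same free inputs, and solve~\eqref{Inputs} for the controller inputs in the following order. The $\bar w_i^k$ are known functions of time, and $\alpha$ and $\sigma$ are obtained by integration. The $\bar s_l^k$ are then known, and $\beta$ is obtained by integration. Substituting $\bar h_i^k=h_i^k-B_i'(\rho)r^k$ gives a linear differential equation for $B_i$ with smooth coefficients. Last, $\bar g$ is known and $z$ is obtained by integration.

Each step has a unique solution on the whole interval. The image of the result under $\Psi$ has the given inputs and the given state at $t_0$, so it is the given trajectory. Thus lifts exist and are unique. It follows that the morphism is $\Po$-open and that the graph of $\Psi$ is a bisimulation. This graph is a closed submanifold, and both of its projections are surjective submersions.
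\end{proof}

\subsection{Examples}
\subsubsection{One equation}
Let $E$ be the equation $\nu_1=t$, where $t$ is a real parameter. The specification has dimension $19$ and depends affinely on $t$. By Theorem~\ref{Main}, a controller exists iff $t\in\N$, and its least dimension then lies between $t+1$ and $t+9$. This already rules out any bound in terms of the dimensions and degrees of the plant and the specification.

\subsubsection{A universal family}
We use the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat93}: for each recursively enumerable $V\subseteq\N$ there is an integer polynomial $U$ such that $t\in V$ iff $U(t,\cdot)$ has a zero in nonnegative integers.

\begin{corollary}\label{Undec}
There is a family $(S_t)_{t\in\N}$ of polynomial specifications of fixed dimension and bounded degree, with integer coefficients that are affine in $t$, such that $P$ simulates every $S_t$ and the following hold.
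\begin{enumerate}
\item The set $V$ of those $t$ for which some smooth finite-dimensional system enforces $S_t$ on $P$ is recursively enumerable and complete. In particular, it is undecidable.
\item For every computable $f:\N\to\N$ there are infinitely many $t\in V$ such that every system enforcing $S_t$ on $P$ has dimension greater than $f(t)$.
\end{enumerate}
Both statements remain true if only polynomial feedback controllers are allowed.
\end{corollary}

\begin{proof}
Let $V$ be a complete recursively enumerable set and $U$ a polynomial as above. Write $U=0$ as an equality between two polynomials with nonnegative coefficients. Introduce an unknown for $t$ and for each intermediate sum and product. This gives quadratic equations $F_l=0$, in which $t$ occurs only as a constant term, that are solvable over $\N$ iff $t\in V$.

For later use, replace them by the system $E^t$ given by
$$F_l+\epsilon_l-\epsilon_l'=0\quad\text{for all }l,\qquad\epsilon_0+\sum_l(\epsilon_l+\epsilon_l')=0.$$
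Over $\N$ the new unknowns must vanish, while over $\R$ there is always a solution. Put $S_t=S_{E^t}$. Theorem~\ref{Main} gives (1). If (2) failed for some $f$, we would have $\ell(E^t)\le f(t)$ for all but finitely many $t\in V$, and a bounded search would decide $V$. The last sentence follows from Theorem~\ref{Main}(3).
\end{proof}

\section{Further examples and discussion}
\subsection{An observable variant}
Replace $q\xi$ by $\xi$ in the signal~\eqref{Signal} of both $P$ and $S_E$, and change nothing else. Let $\pi$ be the projection onto $(a,q,\xi)$. Equality of signals now forces the plant state to be the projection of the state of $S_E$. Hence $\{((x_S,\pi(x_S)),x_S)\mid x_S\in M_{S_E}\}$ is a regular bisimulation between $S_E\parallel P$ and $S_E$. Every $S_E$ is therefore its own controller, as in~\cite{Tab07}. The lower bound is caused by the loss of information on the hyperplane $q=0$.

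\subsection{Infinite-dimensional controllers}\label{Infinite}
The integrality of $\nu$ was needed only to keep the $B_i$ in a finite-dimensional space. Let us allow $B_i\in C^\infty(J)$, with the understanding that $B_i(t,\rho)$ is smooth in $(t,\rho)$ along a trajectory. The equation for $B_i$ becomes a linear transport equation.

\begin{proposition}
Let $J=(-1,1)$ and let $\nu\in\R^n$ solve $E$. Take the controller of Section~\ref{Construction} with $B_i\in C^\infty(J)$, and with a smooth $\chi:\R\to[0,1]$ satisfying $\chi(0)=0$ and $\chi(1)=\dots=\chi(N)=1$. Then $\Psi$ is surjective and its graph is a bisimulation between the closed loop and $S_E$.
\end{proposition}

\begin{proof}
In closed loop $\Lambda$ is evaluated at $\chi(q)\xi\in\Xi$, so the equations make sense. The quotient in~\eqref{Inputs} is smooth along trajectories, because its numerator vanishes at the simple zeros of $\Pi$. Surjectivity and the computation of~\eqref{Inputs} are unchanged. Only the solution for $B=B_i$ in the lifting step needs a new argument. We must solve
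$$\partial_tB=a_5(t)\big(\mathcal D_i-\bar w^5_{i1}(t)\big)B+\mu(t),\qquad\mu(t)=\mu_0(t)-\mu_1(t)\,\partial_\rho B(t,\rho(t)),$$
where $\mu_0=a_6+\sum_{k\le4}a_kh_i^k$ and $\mu_1=\sum_{k\le4}a_kr^k$ are given.

The vector field $(1-\rho^2)\partial_\rho$ is complete on $J$. The method of characteristics therefore solves the homogeneous equation by operators $\mathcal U(t,s)$ on $C^\infty(J)$, and $(\mathcal U(t,s)f)(\rho)$ is smooth in $(t,s,\rho)$ for each $f$. For smooth $\mu$ the solution is
$$B(t)=\mathcal U(t,0)B(0)+\int_0^t\mu(s)\,\mathcal U(t,s)1\,ds.$$
Substituting this in the condition on $\mu$ gives a linear Volterra equation of the second kind, with smooth kernel and smooth forcing term. Such an equation has a unique continuous solution on $[0,T]$, and this solution is smooth.
\end{proof}

Thus, for $J=(-1,1)$, the equation $\nu_1=1/2$ gives a specification that is enforced by an infinite-dimensional feedback controller and by no finite-dimensional one. Likewise, every $S_t$ in Corollary~\ref{Undec} has an infinite-dimensional controller, since $E^t$ has a real solution. It is undecidable whether that controller can be replaced by a finite-dimensional one.

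\subsection{Discussion}
The argument of~\cite{Tab07} is the same for all classes of systems, but the price of removing its faithfulness hypothesis is not. For finite transition systems the controller grows at most exponentially. For polynomial control systems its dimension escapes every computable bound, and no decidable condition can take the place of simulation as a criterion for existence.

These results concern exact bisimulation and say nothing about approximate versions. For interconnections that are not of feedback type, the lower bound uses regularity of the relation, and we do not know whether this can be removed. We have also made no attempt to minimize the dimension of the plant, and it would be interesting to know whether the problem is decidable for polynomial plants of dimension one.

\end{document}
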